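# A Short Proof of Second-Order Conditions for Optimal Controls with Values in a Separable Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lou's integral second-order necessary condition under his original assumptions: the endpoint is free, the control set is a separable metric space, and the data are twice continuously differentiable in the state with bounded derivatives. The proof consists of one expansion of the cost and one finite average. The same expansion gives the pointwise condition, without the assumption that the control set is Polish. When the data and their first two state derivatives are uniformly continuous in the control, it also gives a sufficient condition that contains Lou's.

## 1. Introduction

The aim of this paper is to simplify the proof of the main theorem of Lou [7, Theorem 4.1]. That theorem is a second-order necessary condition in integral form. It applies along controls that are singular in the sense of Pontryagin's maximum principle, and it needs no linear structure on the control set $U$.

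Pointwise conditions of this kind go back to Gabasov and Kirillova [5]; for later developments see [4] and [10]. Warga [11] used relaxed controls to treat compact $U$. Lou also relaxes the problem, and justifies this by a chattering limit. He then derives the first and second variational equations, and brings in the second adjoint variable through a matrix equation and a trace computation. His pointwise form uses Lebesgue points and a measurable selection theorem, for which $U$ is assumed to be Polish. Cui, Deng and Zhang [2] extend these results to manifolds by needle variations. They keep both variational equations and, for the pointwise form, the Polish assumption. Endpoint constraints, which we do not consider, are treated in [3]. Pogodaev and Staritsyn [8] derive second-order conditions from an exact increment formula. They take $U\subset\mathbb R^m$ compact and the data smooth, and use generalized controls and chronological calculus.

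A finite-dimensional model explains our approach. In a linear space, a large perturbation is tested by multiplying it by a small number. On the cube $\{0,1\}^N$ this is impossible, but we can sample instead. If $P(\xi)=\sum_{i<j}a_{ij}\xi_i\xi_j$, then the mean of $P$ over the vectors with exactly $m\ge2$ ones is
$$\frac{m(m-1)}{N(N-1)}\,P(1,\dots,1).$$
Hence an upper bound for $P$ at sparse vectors gives an upper bound at $(1,\dots,1)$. In the control problem it is therefore enough to expand the cost when the control is changed on a set of small measure, provided that the remainder depends only on that measure.

We obtain the expansion by adding to the running cost the total derivative of a quadratic function of the state. This device is classical. It is a form of the increment method of Rozonoer [9] and of Gabasov and Kirillova [5] (see also [10]), written with an auxiliary function in the manner of Krotov [6], and it is close in spirit to [8]. Averaging over subsets is a standard tool in combinatorics [1]. What we add is the use of this average to reach the integral condition, and the use of nearly singular controls to reach the pointwise one. The proofs need no relaxed controls, weak limits, convexity theorem for vector measures, second variational equation, Lebesgue points or selection theorem. They rest on Gronwall's inequality, Taylor's formula and bounded convergence.

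Section 2 proves the expansion, and Section 3 reads off the maximum principle. The two second-order necessary conditions are proved in Section 4. Section 5 treats sufficiency.

## 2. Local Expansion of the Cost Functional

Let $T>0$ and $x_0\in\mathbb R^n$, and let $\mathcal U_{ad}$ be the set of measurable maps $u:[0,T]\to U$. The state and the cost of $u\in\mathcal U_{ad}$ are given by
$$\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0,\qquad J(u)=\int_0^Tf^0(t,x(t),u(t))\,dt .$$
Write $\mathbf f=(f^0,f):[0,T]\times\mathbb R^n\times U\to\mathbb R^{n+1}$. The assumptions are those of [7].

**(S1)** $(U,\rho)$ is a separable metric space.

**(S2)** $\mathbf f$ is measurable in $t$, continuous in $(x,u)$ and $C^1$ in $x$. For some $L>0$ and all $(t,u)$, the map $\mathbf f(t,\cdot,u)$ is $L$-Lipschitz and $|\mathbf f(t,0,u)|\le L$.

**(S3)** For all $(t,u)$, the map $\mathbf f(t,\cdot,u)$ is $C^2$ and $\mathbf f_x(t,\cdot,u)$ is $L$-Lipschitz.

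Thus every control has a unique trajectory, and $\mathbf f_x$, $\mathbf f_{xx}$ are bounded. Moreover $\mathbf f_x$ is continuous in $u$, because by (S3) it is a uniform limit of difference quotients of $\mathbf f$.

Fix $\bar u\in\mathcal U_{ad}$, not necessarily optimal, with trajectory $\bar x$. We often omit the argument $t$. Put
$$H(t,x,v,p)=\langle p,f(t,x,v)\rangle-f^0(t,x,v),\qquad A(t)=f_x(t,\bar x,\bar u),$$
where $f_x$ is the Jacobian matrix (in [7] this symbol denotes its transpose). Define $\psi$, $W$, $\Phi$ by the linear equations
$$
\begin{aligned}
\dot\psi&=-H_x(t,\bar x,\bar u,\psi), &\psi(T)&=0,\\
\dot W&=-A^\top W-WA-H_{xx}(t,\bar x,\bar u,\psi), &W(T)&=0,\\
\dot\Phi&=A\Phi, &\Phi(0)&=I .
\end{aligned}\tag{2.1}
$$
The symbols $\dot\psi$ and $\dot W$ stand for these right-hand sides at every $t$. By uniqueness, $W$ is symmetric.

For $v\in U$, let $\Delta$ denote the change caused by replacing $\bar u(t)$ with $v$, while $\bar x(t)$ and $\psi(t)$ are kept fixed. For example, $\Delta f(t,v)=f(t,\bar x,v)-f(t,\bar x,\bar u)$. Set
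$$F(t,v)=\Phi(t)^\top\big[W(t)\Delta f(t,v)+\Delta H_x(t,v)\big],\qquad G(t,v)=\Phi(t)^{-1}\Delta f(t,v),$$
$$Q(u)=\int_0^T\!\!\int_0^t\big\langle F(t,u(t)),G(s,u(s))\big\rangle\,ds\,dt .$$
The functions $\Delta H$, $F$, $G$ are bounded, measurable in $t$ and continuous in $v$. They vanish at $v=\bar u(t)$.

**Lemma 2.1.** *Assume (S1)–(S3). There is a function $r\ge0$, with $r(\varepsilon)\to0$ as $\varepsilon\to0$, such that*
$$\Big|J(\bar u)-J(u)-\int_0^T\Delta H(t,u(t))\,dt-Q(u)\Big|\le\varepsilon^2r(\varepsilon)\tag{2.2}$$
*for every $u\in\mathcal U_{ad}$ that equals $\bar u$ outside a set $E$ of measure $\varepsilon\le1$.*

**Proof.** Let $\theta$ be the indicator function of $E$, so that $\int_0^T\theta\,dt=\varepsilon$. The constants below, including those implied by $O(\cdot)$, do not depend on $t$, $u$ or $E$. Clearly
$$|\Delta f(t,u)|+|\Delta f_x(t,u)|+|F(t,u)|\le C\theta(t).\tag{2.3}$$

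*The state.* Let $\bar x+y$ be the trajectory of $u$. Then $y(0)=0$ and
$$\dot y=\Delta f(t,u)+\big[f(t,\bar x+y,u)-f(t,\bar x,u)\big].$$
Hence $|\dot y|\le C\theta+L|y|$, and Gronwall's inequality gives $|y|\le C_0\varepsilon$. The bracket therefore equals
$$(A+\Delta f_x(t,u))y+O(|y|^2)=Ay+O(\varepsilon\theta+\varepsilon^2).$$
Integrating $\frac{d}{dt}(\Phi^{-1}y)=\Phi^{-1}(\dot y-Ay)$, we obtain
$$\Phi(t)^{-1}y(t)=\int_0^tG(s,u(s))\,ds+O(\varepsilon^2).\tag{2.4}$$

*The cost.* The function $\langle\psi,y\rangle+\frac12\langle Wy,y\rangle$ vanishes at $t=0$ and at $t=T$. Adding its derivative to the integrand of $J(\bar u)-J(u)$ gives
$$J(\bar u)-J(u)=\int_0^TK(t,y(t),u(t))\,dt,\tag{2.5}$$
where
$$
\begin{aligned}
K(t,z,v)={}&f^0(t,\bar x,\bar u)-f^0(t,\bar x+z,v)+\langle\dot\psi,z\rangle+\tfrac12\langle\dot Wz,z\rangle\\
&+\big\langle\psi+Wz,\;f(t,\bar x+z,v)-f(t,\bar x,\bar u)\big\rangle .
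\end{aligned}
$$
At $z=0$, the equations (2.1) yield
$$
\begin{aligned}
K(t,0,v)&=\Delta H(t,v),\\
K_z(t,0,v)&=W\Delta f(t,v)+H_x(t,\bar x,v,\psi)+\dot\psi=W\Delta f(t,v)+\Delta H_x(t,v),\\
K_{zz}(t,0,\bar u)&=H_{xx}(t,\bar x,\bar u,\psi)+WA+A^\top W+\dot W=0 .
\end{aligned}
$$

*The remainder.* For $|z|\le C_0$, the Hessian $K_{zz}$ is uniformly bounded and continuous in $z$. In particular,
$$|K_{zz}(t,z,u)-K_{zz}(t,z,\bar u)|\le C\theta(t),\qquad |z|\le C_0.\tag{2.6}$$
Let $\eta_\varepsilon(t)=\sup_{|z|\le C_0\varepsilon}|K_{zz}(t,z,\bar u(t))|$. This function does not depend on $u$, and it is measurable because rational $z$ suffice in the supremum. As $\varepsilon\to0$ it tends to $0$ pointwise and boundedly, so $\int_0^T\eta_\varepsilon\,dt\to0$. By Taylor's formula,
$$K(t,y,u)=\Delta H(t,u)+\langle F(t,u),\Phi^{-1}y\rangle+O\big(\varepsilon^2(\theta+\eta_\varepsilon)\big).$$
Substitute (2.4), use $|F(t,u)|\le C\theta$, and integrate. By (2.5) this gives (2.2) with $r(\varepsilon)=C\big(\varepsilon+\int_0^T\eta_\varepsilon\,dt\big)$. $\square$

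## 3. Pontryagin's Maximum Principle

Let $\overline U(t)$ be the set of points where $H(t,\bar x(t),\cdot,\psi(t))$ attains its maximum over $U$. The singular controls are the elements of
$$\overline U_{ad}=\{u\in\mathcal U_{ad}: u(t)\in\overline U(t)\ \text{for a.e. }t\}.$$
The only property of these sets needed in Section 4 is immediate from the definition:
$$\Delta H(t,v)\ge0\qquad\text{for }v\in\overline U(t).\tag{3.1}$$

Under (S1)–(S3), Lemma 2.1 also contains the maximum principle. Let $\bar u$ minimize $J$, and fix a dense sequence $(v_j)$ in $U$. Suppose that $\Delta H(t,v_j)>\delta>0$ on a set of positive measure. Replace $\bar u$ by $v_j$ on a subset of small measure $\varepsilon$. The new control $u$ satisfies $J(\bar u)-J(u)\ge\delta\varepsilon-C\varepsilon^2>0$, which is impossible. So for almost every $t$ we have $\Delta H(t,v_j)\le0$ for all $j$. By continuity,
$$\bar u(t)\in\overline U(t)\qquad\text{for a.e. }t\in[0,T].\tag{3.2}$$

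## 4. Second-Order Necessary Optimality Conditions

We begin with the main theorem, which is [7, Theorem 4.1]. There both arguments of the inner product are written with the opposite sign.

**Theorem 4.1.** *Assume (S1)–(S3), and let $\bar u$ minimize $J$ over $\mathcal U_{ad}$. Then every $u\in\overline U_{ad}$ satisfies*
$$\int_0^T\!\!\int_0^t\Big\langle W(t)\Delta f(t,u(t))+\Delta H_x(t,u(t)),\ \Phi(t)\Phi(s)^{-1}\Delta f(s,u(s))\Big\rangle\,ds\,dt\le0 .$$

**Proof.** The left side is $Q(u)=\iint_{s<t}q$, where $q(t,s)=\langle F(t,u(t)),G(s,u(s))\rangle$ is bounded.

Take an integer $m\ge\max(2,T)$ and divide $[0,T]$ into $m^2$ equal intervals, called cells. Let $E$ be a union of $m$ distinct cells, so that $|E|=T/m$. Let $u_E$ equal $u$ on $E$ and $\bar u$ elsewhere. Since $J(\bar u)\le J(u_E)$, Lemma 2.1 and (3.1) give
$$\iint_{s<t}\mathbf 1_E(t)\mathbf 1_E(s)\,q(t,s)\,ds\,dt=Q(u_E)\le\frac{T^2}{m^2}\,r(T/m).\tag{4.1}$$

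Now average over all choices of $E$. The proportion of sets $E$ that contain both $s$ and $t$ is $1/m$ if these points lie in the same cell. Otherwise it is
$$\frac{m(m-1)}{m^2(m^2-1)}=\frac1{m(m+1)}.$$
Let $D$ be the set of pairs $s<t$ lying in the same cell. Multiplying the average of (4.1) by $m(m+1)$, we get
$$Q(u)+m\iint_Dq\le2T^2\,r(T/m).$$
The area of $D$ is $T^2/(2m^2)$. Letting $m\to\infty$ gives $Q(u)\le0$. $\square$

The pointwise form is proved in [7, Theorem 4.3] for Polish $U$. Separability is in fact enough.

**Theorem 4.2.** *Assume (S1)–(S3), and let $\bar u$ minimize $J$ over $\mathcal U_{ad}$. Then for almost every $t\in[0,T]$,*
$$\big\langle W(t)\Delta f(t,v)+\Delta H_x(t,v),\ \Delta f(t,v)\big\rangle\le0\qquad\text{for all }v\in\overline U(t).\tag{4.2}$$

**Proof.** The left side of (4.2) is $\langle F(t,v),G(t,v)\rangle$. Consider the countably many pairs $B,B'$ of open balls in $\mathbb R^n$, with rational centres and radii, for which
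$$\delta=\inf\{\langle a,b\rangle:a\in B,\ b\in B'\}>0.$$
Let $(v_j)$ be dense in $U$. For each such pair, let $S(B,B')$ be the set of $t$ such that for every integer $k\ge1$ some $j$ satisfies
$$\Delta H(t,v_j)>-k^{-2},\qquad F(t,v_j)\in B,\qquad G(t,v_j)\in B'.\tag{4.3}$$
This set is measurable. If (4.2) fails at $t$ for some $v\in\overline U(t)$, then $F(t,v)\in B$ and $G(t,v)\in B'$ for one of our pairs. By (3.1) and continuity in $v$, we then have $t\in S(B,B')$. So it suffices to show that each $S(B,B')$ is null.

Suppose that one of them is not. For large $k$ it has a subset $E$ of measure $1/k$. For $t\in E$ put $u(t)=v_j$, where $j$ is the least index satisfying (4.3), and put $u=\bar u$ elsewhere. This control is measurable. The pairs $s<t$ in $E\times E$ form a set of area $1/(2k^2)$, so Lemma 2.1 gives
$$J(\bar u)-J(u)\ge-\frac1{k^3}+\frac{\delta}{2k^2}-\frac{r(1/k)}{k^2}.$$
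The right side is positive for large $k$, contrary to the optimality of $\bar u$. $\square$

Example 1 of [7] shows that, when $U$ is merely separable, an inequality valid along all measurable selections of $\overline U(\cdot)$ need not hold pointwise on $\overline U(t)$ for almost every $t$. This does not conflict with Theorem 4.2, since the controls chosen by (4.3) need only be nearly singular.

## 5. Sufficient Conditions

In this section we add the following part of assumption (S4) of [7].

**(S4)** There is a modulus of continuity $\omega$ such that
$$|g(t,x,v)-g(t,x,w)|\le\omega(\rho(v,w))\qquad\text{for all }t,x,v,w,$$
whenever $g$ is $\mathbf f$, $\mathbf f_x$, or the Hessian in $x$ of a component of $\mathbf f$.

For $u\in\mathcal U_{ad}$, write $\Theta_u(t)=\omega(\rho(u(t),\bar u(t)))$.

**Theorem 5.1.** *Assume (S1)–(S4). Suppose that $\bar u\in\mathcal U_{ad}$ and $\beta>0$ satisfy*
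$$\int_0^T\Delta H(t,u(t))\,dt+Q(u)\le-\beta\int_0^T\Theta_u^2\,dt\qquad\text{for all }u\in\mathcal U_{ad}.\tag{5.1}$$
*Then there is $\varepsilon_0>0$ such that*
$$J(u)-J(\bar u)\ge\frac\beta2\int_0^T\Theta_u^2\,dt\qquad\text{whenever }\int_0^T\Theta_u\,dt\le\varepsilon_0 .$$

**Proof.** The proof of Lemma 2.1 uses $\theta$ only through (2.3), (2.6) and $\int_0^T\theta\,dt=\varepsilon\le1$. By (S4), both (2.3) and (2.6) hold with $\theta=\Theta_u$. For (2.6), note that $K(t,z,u)-K(t,z,\bar u)$ is the inner product of $(-1,\psi+Wz)$ with $\mathbf f(t,\bar x+z,u)-\mathbf f(t,\bar x+z,\bar u)$.

Hence (2.2) holds, with a new function $r$, whenever $\varepsilon=\int_0^T\Theta_u\,dt\le1$. Since $\varepsilon^2\le T\int_0^T\Theta_u^2\,dt$, condition (5.1) gives
$$J(u)-J(\bar u)\ge\big(\beta-Tr(\varepsilon)\big)\int_0^T\Theta_u^2\,dt .$$
Choose $\varepsilon_0\in(0,1]$ so that $Tr\le\beta/2$ on $[0,\varepsilon_0]$. $\square$

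Theorem 5.2 of [7] draws the same conclusion from (3.2) and the hypothesis
$$Q(u)\le-\beta\int_0^T\Theta_u^2\,dt\qquad\text{for all }u\in\mathcal U_{ad}.\tag{5.2}$$
Since (3.2) means that $\Delta H(t,\cdot)\le0$ for almost every $t$, that theorem follows from Theorem 5.1.

It is important to keep the first-order term in (5.1), because (5.2) forces $J$ to be constant. To see this, fix $u$ and divide $[0,T]$ into $N$ equal intervals $I$. Applying (5.2) to the control that equals $u$ on $I$ and $\bar u$ elsewhere gives $\beta\int_I\Theta_u^2\,dt\le CN^{-2}$. Summing over $I$ and letting $N\to\infty$ shows that $\Theta_u=0$ almost everywhere. By (S4), $J(u)=J(\bar u)$.

Condition (5.1) has no such consequence. For instance, it holds for $n=1$, $U=[-1,1]$, $f=u$, $f^0=u^2$ and $\bar u=0$, with $\omega(s)=3s$ and $\beta=1/9$.
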